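# Convergence of the sketched rational Krylov subspace method for Lyapunov equations without assumptions on the compressed matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the sketched rational Krylov subspace method for $AX+XA^*+BB^*=0$, where the numerical range of $A$ lies in the open left half-plane and $B$ has $p$ columns. The error bound of Zhang and Xue [arXiv:2611.33684] treats $p=1$ and requires the numerical range of the sketched compressed matrix to lie in the same half-plane, which sketching does not ensure. We remove this hypothesis, with high probability, for Gaussian sketches and for any subspace embedding extended by $p$ Gaussian rows. For $p=1$ we obtain an explicit pole-dependent convergence factor, valid even when the compressed matrix is unstable, and we prove that it is exact in the worst case. For any $p$, including tangential subspaces, the method is optimal up to polynomial factors if $A$ is normal or the compressed matrix is stable. Without either condition, the error can be exponentially large already for $p=2$.

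## 1. Introduction

We are interested in projection methods for the Lyapunov equation
$$AX+XA^*+BB^*=0, \tag{1.1}$$
where $A\in\mathbb C^{n\times n}$ is large, its numerical range $W(A)$ lies in the open left half-plane, and $B\in\mathbb C^{n\times p}$ has rank $p\ll n$. The solution is the controllability Gramian of the system $x'=Ax+Bu$, and its low-rank approximations are used throughout model reduction and control [13].

The rational Krylov subspace method (RKSM) and its tangential variant [6] solve a small Lyapunov equation for a compression of $A$. With orthogonal projection, the numerical range of the compression stays inside $W(A)$, and the convergence theory [1, 5] rests on this fact. Randomized sketching lowers the cost of orthogonalization [11, 15], but it makes the projection oblique. The compressed matrix $T_m$ can then have eigenvalues in the right half-plane, and the small equation can be singular.

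Existing convergence rates exclude this situation by assumption. Palitta, Schweitzer and Simoncini [11, Theorem 4.6] treat polynomial Krylov subspaces when $T_m$ is negative definite, and they introduce an effective field of values to explain why unstable eigenvalues often do no harm. Zhang and Xue [15, Theorem 4.3] prove an $\mathcal O(\rho^m)$ bound for rational subspaces and $p=1$, provided that $W(T_m)$ and $W(A)$ lie in a common domain $E$ in the left half-plane. Their later paper [14] adds error identities for tangential subspaces and an energy estimate for symmetric coefficients. Its pole-dependent rate again needs the reduced spectra in the correct half-plane, and it contains the reduced resolvents. Zhou and Tisseur [16] describe how Gaussian sketching perturbs simple Ritz values. One can also undo the perturbation at extra cost [7].

In this paper we bound the error with no hypothesis on $T_m$. The projected equation is that of [15], and the sketch only needs to contain $p$ Gaussian rows that are independent of the subspace. For $p=1$, our main result (Theorem 4.5) bounds the error by a polynomial factor times
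$$\max_{z,w\in E}\ \left|\frac{q(-\bar z)}{q(z)}\right|\,\left|\frac{z-w}{\bar z+w}\right|^m, \tag{1.2}$$
where the zeros of $q$ are the poles and $E$ encloses $W(A)$ alone. This quantity decays geometrically for all poles in the closed right half-plane. It can decay more slowly than the error of the standard RKSM, and we show that this loss does occur. For normal $A$ or stable $T_m$ there is no loss in rate, for any $p$.

The paper is organized as follows. Section 2 recalls the method. Section 3 bounds the error for a fixed sketch in terms of one number $\omega$. Section 4 shows that $\omega$ is polynomially bounded with high probability and states the main theorem. Section 5 proves sharpness, and section 6 concludes.

## 2. Background

We work in exact arithmetic and use the spectral norm. We write $z-A$ for $zI-A$, $\Lambda(\cdot)$ for the spectrum, and $z^\sharp=-\bar z$ for reflection in the imaginary axis. Put
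$$\alpha=\|A\|,\qquad \mu=-\max\operatorname{Re}W(A)>0,\qquad \kappa=\alpha/\mu .$$

### 2.1. Sketched RKSM

Let $\mathcal V$ be a subspace of dimension $m$, and let $\mathcal U=\mathcal V+A\mathcal V$. We assume
$$\operatorname{range}(B)\subset\mathcal V,\qquad r:=\dim\mathcal U-m\le p. \tag{2.1}$$
This holds for block rational Krylov subspaces. It also holds for the tangential subspaces of [6, 15], with distinct or repeated poles. There each new vector has the form $(A-\xi)^{-1}v$ with $v$ in the current subspace, so $\mathcal U=\mathcal V+\operatorname{range}(AB)$.

Fix $\epsilon\in(0,1)$. A matrix $S\in\mathbb C^{s\times n}$ is an $\epsilon$-embedding of $\mathcal U$ if
$$(1-\epsilon)\|v\|^2\le\|Sv\|^2\le(1+\epsilon)\|v\|^2\qquad(v\in\mathcal U). \tag{2.2}$$
The letters $C$ and $c$ denote positive constants that depend only on $\epsilon$.

Given a basis $V_m$ of $\mathcal V$, the method forms $T_m=(SV_m)^\dagger SAV_m$, solves the projected equation, and lifts the solution. The result does not depend on the basis. We may therefore use an orthonormal basis $Q$ in the analysis:
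$$T=(SQ)^\dagger SAQ,\qquad \hat B=Q^*B,\qquad TY+YT^*+\hat B\hat B^*=0,\qquad X_m=QYQ^*. \tag{2.3}$$
The standard RKSM is the case $S=I$.

Write $R(X_*)=AX_*+X_*A^*+BB^*$. Since $\|e^{tA}\|\le e^{-\mu t}$ for $t\ge0$,
$$\|X-X_*\|\le\|R(X_*)\|/(2\mu). \tag{2.4}$$
We denote the smallest residual available on $\mathcal V$ by
$$\eta=\min_{Y_*}\|R(QY_*Q^*)\|.$$

### 2.2. Sketching as a low-rank modification

Assume (2.2). Let $U=[Q,Q_\perp]$ be an orthonormal basis of $\mathcal U$, and put
$$H=Q^*AQ,\quad L=Q_\perp^*AQ,\quad P=(SQ)^\dagger S,\quad G=PQ_\perp,\quad \Omega=Q_\perp-QG.$$
As in [11, 16],
$$T=H+GL,\qquad AQ=QT+\Omega L. \tag{2.5}$$
With $\gamma=\sqrt{(1+\epsilon)/(1-\epsilon)}$, we have $\|PU\|=\|[I,G]\|\le\gamma$. Hence $\|G\|,\|\Omega\|\le\gamma$ and $\|T\|\le\gamma\alpha$. If $r=0$, then $X_m=X$, so we assume $r\ge1$.

Define
$$\sigma(z)=\sigma_{\min}((z-A)Q),\qquad \varrho(z)=\min_Z\|B-(z-A)QZ\|,$$
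and note that $\sigma(z)\ge\sigma_{\min}(z-H)\ge\mu+\operatorname{Re}z$. For $z\notin\Lambda(T)$ let
$$\Pi(z)=(z-A)Q(z-T)^{-1}=Q-\Omega L(z-T)^{-1},\qquad \nu(z)=\|\Pi(z)\|,$$
and set $\nu=\infty$ on $\Lambda(T)$.

**Proposition 2.1.** *For $z\notin\Lambda(T)$,*
$$\|L(z-T)^{-1}\|\le\nu(z)\le1+\gamma\|L(z-T)^{-1}\|,\qquad \|(z-T)^{-1}\|\le\nu(z)/\sigma(z), \tag{2.6}$$
$$\|L(z-T)^{-1}\hat B\|\le(1+\gamma\nu(z))\,\varrho(z). \tag{2.7}$$

*Proof.* The inequalities (2.6) follow from the two expressions for $\Pi$ and from $Q_\perp^*\Pi(z)=-L(z-T)^{-1}$. Since $\Pi(z)P(z-A)Q=(z-A)Q$, every $Z$ satisfies
$$\Omega L(z-T)^{-1}\hat B=B-\Pi(z)PB=(I-\Pi(z)P)\,(B-(z-A)QZ).$$
The last factor has its columns in $\mathcal U$. Multiplying by $Q_\perp^*$ gives (2.7). ∎

## 3. Error bounds for a fixed sketch

This section is deterministic and assumes (2.2). Equation (2.3) is singular exactly when $T$ has eigenvalues at some pair of points $z,z^\sharp$. This suggests the quantity
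$$\omega=\sup_{z\in\mathbb C}\ \min\{\nu(z),\nu(z^\sharp)\}.$$
We have $\omega\ge1$, because $\Pi(z)\to Q$ at infinity. If $\omega<\infty$, which we assume in this section, then (2.3) has a unique solution, and it is Hermitian.

### 3.1. A separating contour

Let $\mathcal D=\{|z|\le4\gamma\alpha\}$ and $h=\mu/(8\omega)$. Take a square grid of mesh $h/2$. Let $O$ be the union of its closed squares that meet the set $\Sigma=\{z:\nu(z)\ge2\omega\}$.

**Lemma 3.1.** *The set $O$ lies in $\mathcal D$ and contains $\Lambda(T)$ in its interior. Moreover, $\nu(z^\sharp)<2\omega$ on $O$ and $\nu(z)<2\omega$ on $\partial O$. For every $F$, the solution of $TZ+ZT^*+F=0$ is*
$$Z=\frac1{2\pi i}\int_{\partial O}(z-T)^{-1}F(-z-T^*)^{-1}\,dz. \tag{3.1}$$
*For any integrable $g\ge0$, a set of grid translations of positive measure satisfies*
$$\int_{\partial O}g\,|dz|\le\frac{32\,\omega}{\mu}\iint_{\mathcal D}g. \tag{3.2}$$

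*Proof.* If $|z|>3\gamma\alpha$, then $\nu(z)\le(|z|+\alpha)/(|z|-\gamma\alpha)<2$. Hence $O\subset\mathcal D$. By construction, $\Lambda(T)\subset\Sigma\subset\operatorname{int}O$.

Suppose that $z\in\Sigma$, $w^\sharp\in\Sigma$ and $|z-w|\le h$. Replacing $(z,w)$ by $(w^\sharp,z^\sharp)$ if necessary, we may assume $\operatorname{Re}w\ge-h/2$. The definition of $\omega$ gives $\nu(w)\le\omega$. By (2.6), $N=(z-w)(w-T)^{-1}$ has norm at most $2h\omega/\mu=1/4$. Thus $z\notin\Lambda(T)$ and
$$\nu(z)=\|(\Pi(w)+QN)(I+N)^{-1}\|\le\tfrac43\big(\omega+\tfrac14\big)<2\omega,$$
a contradiction. The squares have diameter less than $h$, so $\nu(z^\sharp)<2\omega$ on $O$.

Applying $Z\mapsto TZ+ZT^*$ to the integrand in (3.1) gives $-(z-T)^{-1}F-F(-z-T^*)^{-1}$. The second term is holomorphic on $O$, which proves (3.1). Finally, the integral of $g$ over all grid lines in $\mathcal D$ has mean $(4/h)\iint_{\mathcal D}g$ under a uniform translation. This proves (3.2). ∎

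### 3.2. Stable compressions and diagonalizable matrices

**Proposition 3.2.** *If $T$ is stable, then*
$$\|X-X_m\|\le C\,m\,\omega^2\,\eta/\mu. \tag{3.3}$$
*If $A$ has an eigenvector matrix with condition number $\kappa_V$, then, whether or not $T$ is stable,*
$$\|X-X_m\|\le C\,m\,\kappa_V^2\log(2\kappa)\,\omega^3\,\eta/\mu. \tag{3.4}$$

*Proof.* Let $X_*=QY_*Q^*$ attain $\eta$. Then $Z=Y-Y_*$ solves $TZ+ZT^*+F=0$ with $F=PR(X_*)P^*$. The ranges of $R(X_*)$ and of its adjoint lie in $\mathcal U$, so $\|F\|\le\gamma^2\eta$. By (2.4), it suffices to bound $Z$.

If $T$ is stable, (3.1) holds with the imaginary axis as contour. There $z=z^\sharp$, so $\|(z-T)^{-1}\|\le\omega\|(z-H)^{-1}\|$. Plancherel's theorem gives
$$\|Z\|\le\gamma^2\eta\,\omega^2\int_0^\infty\|e^{tH}\|_F^2\,dt\le\gamma^2\eta\,\omega^2\frac{m}{2\mu}.$$

For (3.4), we first show that
$$\operatorname{area}\{z:\sigma(z)\le t\}\le4\pi m\kappa_V^2t^2. \tag{3.5}$$
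Let $A$ be normal, and let $P_z$ be its spectral projector for the closed disk with center $z$ and radius $\sqrt2\,t$. If $\sigma(z)\le t$, some unit vector $v\in\mathcal V$ has $\|(z-A)v\|\le t$. Then $\operatorname{tr}(Q^*P_zQ)\ge\|P_zv\|^2\ge1/2$. The integral of this trace over the plane is $2\pi t^2m$, which gives (3.5). In general, apply this argument to the diagonal form of $A$ and the transformed subspace, with $\kappa_Vt$ in place of $t$.

One of $\sigma(z),\sigma(z^\sharp)$ is at least $\mu$. Therefore
$$\frac1{\sigma(z)\sigma(z^\sharp)}\le\phi(\sigma(z))+\phi(\sigma(z^\sharp)),\qquad\phi(t)=\frac1{t\max\{t,\mu\}}.$$
The part of $\mathcal D$ where $\sigma>\alpha$ contributes at most $C$ to $\iint\phi(\sigma)$. By (3.5), the part where $2^{-j-1}\alpha<\sigma\le2^{-j}\alpha$ contributes at most $Cm\kappa_V^2\min\{1,2^{-j}\kappa\}$. Summing over $j\ge0$ yields
$$\iint_{\mathcal D}\frac1{\sigma(z)\sigma(z^\sharp)}\le Cm\kappa_V^2\log(2\kappa).$$
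The integrand in (3.1) has norm at most $4\omega^2\|F\|/(\sigma(z)\sigma(z^\sharp))$, so (3.2) completes the proof. ∎

### 3.3. A single right-hand side and arbitrary nonnormality

For nonnormal $A$, the resolvent of $T$ can be exponentially large at the reflection of an unstable eigenvalue. When $p=1$, this growth is offset by a small shifted residual at the eigenvalue itself. We capture the cancellation by applying the maximum principle to the adjugate of $z-T$.

Let $E$ be a compact convex set in the open left half-plane whose interior contains $W(A)$. Put
$$d=\operatorname{dist}(W(A),\partial E),\qquad \kappa_E=\alpha/d\ge\kappa.$$
Let $\xi_1,\dots,\xi_{m-1}\in\overline{\mathbb C}\setminus E$ be the poles, let $q(z)=\prod_{\xi_j\ne\infty}(z-\xi_j)$, and take
$$B=b,\qquad\mathcal V=q(A)^{-1}\operatorname{span}\{b,Ab,\dots,A^{m-1}b\}. \tag{3.6}$$

**Proposition 3.3.** *In the setting (3.6),*
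$$\|X-X_m\|\le C\,\omega^3\kappa_E^4\,\Theta\,\frac{\|b\|^2}{\mu},\qquad\Theta=\max_{z\in E}\left|\frac{q(z^\sharp)\det(z-H)}{q(z)\det(z^\sharp-H)}\right|.$$
*Moreover, $\Theta$ is at most the quantity (1.2).*

*Proof.* The last claim follows from $\Lambda(H)\subset E$. Normalize $\|b\|=1$, and write
$$\psi_T(z)=L(z-T)^{-1}\hat B,\qquad\psi_H(z)=L(z-H)^{-1}\hat B.$$

*Step 1: the shifted residuals.* We use the familiar quotient form of a rational Krylov residual (cf. [1]):
$$\psi_T(z)=\frac{\beta\,q(z)}{\det(z-T)},\qquad\psi_H(z)=\frac{\beta\,q(z)}{\det(z-H)}, \tag{3.7}$$
with the same $\beta\ne0$. To verify it, identify $\mathcal U$ with the polynomials of degree at most $m$ through $g\mapsto g(A)q(A)^{-1}b$. Then $b$ corresponds to $q$, and $\Omega$ corresponds to a polynomial $g_0$ of degree $m$. The leading coefficient of $g_0$ does not depend on $G$. By (2.5), $T$ represents multiplication by the variable modulo $g_0$, so $g_0$ is a multiple of the characteristic polynomial of $T$. Read
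$$b-(z-A)Q(z-T)^{-1}\hat B=\Omega\,\psi_T(z) \tag{3.8}$$
as an identity of polynomials and evaluate it at $z$. This gives $q(z)=g_0(z)\psi_T(z)$. Taking $G=0$ gives the formula for $\psi_H$.

Outside the interior of $E$, the resolvents of $A$ and $H$ have norm at most $1/d$. On $\partial E$ we thus have $|\psi_H(z)|\le\kappa_E$ and, by (3.7), $|\psi_H(z^\sharp)|\le\kappa_E\Theta$. Apply the maximum principle to $\overline{\psi_H(z^\sharp)}$ on $E$, and to $\psi_H(z)\overline{\psi_H(z^\sharp)}$ outside $E\cup E^\sharp$. Since $\varrho\le\min\{1,|\psi_H|\}$, we obtain
$$\varrho(z^\sharp)\le\kappa_E\Theta\quad(z\in E),\qquad\varrho(z)\varrho(z^\sharp)\le\kappa_E^2\Theta\quad(z\in\mathbb C). \tag{3.9}$$

*Step 2: the cancellation inside $E$.* Let
$$f(z)=\frac{\det(z-T)}{\det(z-H)}=1-L(z-H)^{-1}G,\qquad\text{so that}\quad\frac1{f(z)}=1+L(z-T)^{-1}G.$$
The matrix function
$$\Psi(z)=\frac{\overline{\psi_H(z^\sharp)}}{\beta\,q(z)}\operatorname{adj}(z-T)$$
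is holomorphic near $E$. On $\partial E$, the Sherman–Morrison formula gives
$$\Psi(z)=\frac{\overline{\psi_H(z^\sharp)}}{\psi_H(z)}\Big[f(z)(z-H)^{-1}+(z-H)^{-1}GL(z-H)^{-1}\Big].$$
Hence $\|\Psi\|\le C\kappa_E\Theta/d$ on $\partial E$, and therefore on all of $E$.

Put $\varphi(z)=\overline{\psi_T(z^\sharp)}$. By (3.7),
$$\varphi(z)(z-T)^{-1}=\psi_T(z)\,\Psi(z)\big/\overline{f(z^\sharp)}.$$
On $\partial O$, (2.6) gives $|\psi_T(z)|\le2\omega$ and $|1/f(z^\sharp)|\le C\omega$. Thus
$$\|\varphi(z)(z-T)^{-1}\|\le C\omega^2\kappa_E\Theta/d\qquad(z\in\partial O\cap E). \tag{3.10}$$

*Step 3: the equation residual.* By (2.3) and (2.5), $R(X_m)=\Omega y^*+y\Omega^*$ with $y=QYL^*$. Let $x_m(z)=Q(z-T)^{-1}\hat B$ and $x(z)=(z-A)^{-1}b$. Formula (3.1) gives $2\pi i\,y=\int_{\partial O}\varphi\,x_m\,dz$.

Choose the grid so that (3.2) holds for $g=1$ and no grid line is a supporting line of $E$. Then $\partial O$ has length at most $C\omega\kappa\alpha$ and meets $\partial E$ in finitely many points. The function $\varphi x$ is holomorphic near $O\setminus\operatorname{int}E$. Cauchy's theorem gives
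$$2\pi i\,y=\int_{\partial O\cap E}\varphi\,x_m\,dz+\int_{\partial O\setminus E}\varphi\,(x_m-x)\,dz+\int_{\partial E\cap O}\varphi\,x\,dz.$$

The first integrand is bounded by (3.10). For the second, (3.8) gives $x-x_m=(z-A)^{-1}\Omega\,\psi_T(z)$. By (2.7) and (3.9), this integrand has norm at most
$$C\omega^2\varrho(z)\varrho(z^\sharp)/d\le C\omega^2\kappa_E^2\Theta/d.$$
The third integrand has norm at most $C\omega\varrho(z^\sharp)/d\le C\omega\kappa_E\Theta/d$. By convexity, its path is no longer than $\partial\mathcal D$. Altogether $\|y\|\le C\omega^3\kappa_E^4\Theta$, and (2.4) finishes the proof. ∎

## 4. An error bound for random sketches

It remains to bound $\omega$. We show that a large $\omega$ places the sketch close to one with a singular projected equation, and that Gaussian rows are unlikely to be that close. This follows Demmel's approach to random condition numbers [4]. For the stabilizing effect of randomness on projected eigenvalue problems, see Shao [12].

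### 4.1. Sketches with Gaussian rows

**Assumption 4.1.** The sketch is
$$S=\begin{bmatrix}S_0\\ \tau\Gamma\end{bmatrix},\qquad 0<\tau\le1,$$
where $\Gamma\in\mathbb F^{p\times n}$ has independent standard Gaussian entries and is independent of $(S_0,\mathcal V)$. Either $\mathbb F=\mathbb C$, or $\mathbb F=\mathbb R$ and $A$, $S_0$ and a basis of $\mathcal V$ are real. We write $\mathcal E$ for the event that both $S_0$ and $S$ satisfy (2.2).

There are two main cases. In both, standard Gaussian singular value estimates [9] give $\mathbb P(\mathcal E)\ge1-\delta$.

- The matrix $S$ is a Gaussian sketch independent of $\mathcal V$, with $s\ge C(m+\log(1/\delta))$ and $\tau=s^{-1/2}$.
- The matrix $S_0$ is any $\epsilon/2$-embedding of $\mathcal U$, for instance a sparse one, and $\tau^2=c/(m+\log(1/\delta))$. Poles and tangential directions may be selected adaptively from $S_0$, as in [15]. The extra rows enter only the final projected equation.

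### 4.2. Distance to a singular projected equation

Call a pair $\Delta,\tilde\Delta\in\mathbb C^{m\times r}$ *singular* if the matrix
$$(T+\Delta L)\otimes I+I\otimes(\bar T+\tilde\Delta\bar L)$$
is singular.

**Lemma 4.2.** *Assume (2.2) and $\omega>t\ge2$.*

*(a) There is a singular pair with ranks at most $1$ and norms at most $2\gamma/t$.*

*(b) If $H,L,G$ are real and $t\ge C\kappa^2$, there is a singular pair with $\tilde\Delta=\Delta$, possibly complex, of rank at most $2$ and norm at most $C\kappa/\sqrt t$.*

*Proof.* If $(T'-\lambda)v=e$ and $Lv\ne0$, then $\lambda$ is an eigenvalue of $T'+\Delta L$ for
$$\Delta=-e(Lv)^*/\|Lv\|^2. \tag{4.1}$$
Put $\zeta=2\gamma/t$. Choose $z$ with $\operatorname{Re}z\ge0$ and $\nu(z),\nu(z^\sharp)>t$. By (2.6), some unit vector $v$ satisfies $\|(T-z)v\|\le\zeta\|Lv\|$. So some $\Delta$ of rank at most $1$ and norm at most $\zeta$ makes $z$ an eigenvalue. Likewise, some such $\Delta'$ makes $z^\sharp$ an eigenvalue. The pair $(\Delta,\overline{\Delta'})$ proves (a).

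For (b), we may assume that $\kappa\sqrt\zeta$ is below a small constant. Suppose that $T'=H+G'L$ with $\|G'\|\le\gamma+1$, that $\operatorname{Re}\lambda\ge0$ and $\|v'\|\ge1/2$, and that $e=(T'-\lambda)v'$ has norm at most $\mu/4$. Then
$$\mu/2\le\|(H-\lambda)v'\|\le\|e\|+(\gamma+1)\|Lv'\|.$$
In this situation the correction (4.1) has norm at most $C\|e\|/\mu$.

If $|z|\le\sqrt\zeta\,\alpha$, then $\|Tv\|\le2\sqrt\zeta\,\alpha$. A correction of norm at most $C\kappa\sqrt\zeta$ creates the eigenvalue $0$, which suffices.

Otherwise, let $T_1=T+\overline{\Delta'}L$. This matrix has the eigenvalue $-z$, with a unit left eigenvector $u$. Since $u^*(T_1-z)=-2zu^*$ and $\|(T_1-z)v\|\le2\zeta\alpha$, we have $|u^*v|\le\sqrt\zeta$. Put $v'=v-uu^*v$ and $e=(T_1-z)v'$. Then $u^*e=0$, and $\|e\|\le C\sqrt\zeta\,\alpha$ because $|z|\le C\alpha$. Applied to $T_1$ and $v'$, the correction (4.1) creates the eigenvalue $z$. It preserves the eigenvalue $-z$, since $u^*e=0$. The sum of the two corrections proves (b). ∎

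The next lemma is a variant of the local concentration results for Gaussian polynomials in [8, 10]. We derive the form we need from the Carbery–Wright inequality [2, Theorem 8]. It states that, for a standard Gaussian vector $y$ and a nonzero real polynomial $g$ of degree at most $k$,
$$\mathbb P\big(|g(y)|\le\theta\|g\|_{L^2}\big)\le C_0k\,\theta^{1/k},$$
where $C_0$ is an absolute constant.

**Lemma 4.3.** *Let $\chi\not\equiv0$ be a polynomial of degree at most $D$ on $\mathbb C^{n_0}$, and let $x$ be standard Gaussian in $\mathbb R^{n_0}$. With probability at least $1-\delta$, $\chi$ has no complex zero within distance $c\delta/(D^2\sqrt{n_0})$ of $x$.*

*Proof.* Let $y$ be an independent copy of $x$, and put $t_0=\delta/(2D\sqrt{n_0})$. Call $(x,y)$ bad if $\chi(x+ty)=0$ for some complex $t$ with $|t|\le t_0$.

Condition on $y$ and on the component of $x$ orthogonal to $y$. Almost surely, $\chi$ does not vanish identically on the resulting line. The pair is then bad only if the remaining coordinate of $x$ lies in one of at most $D$ intervals of length $2t_0\|y\|$. So $\mathbb P(\text{bad})\le Dt_0\sqrt{n_0}=\delta/2$. By Markov's inequality, with probability at least $1-\delta$ the point $x$ is such that at least half of the $y$ are not bad. Fix such an $x$.

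Write $\chi(x+y)/\chi(x)=1+\sum_{k\ge1}\chi_k(y)$, where $\chi_k(y)=\sum_{|j|=k}c_jy^j$ in multi-index notation. If $(x,y)$ is not bad, factoring in $t$ gives
$$|\chi_k(y)|\le\binom Dk t_0^{-k}\le\Big(\frac{eD}{kt_0}\Big)^k.$$
The Carbery–Wright inequality for the real and imaginary parts yields $\|\chi_k\|_{L^2}\le2(2eC_0D/t_0)^k$. Projecting onto the Hermite polynomials of degree $k$ gives $\sum|c_j|^2j!\le\|\chi_k\|_{L^2}^2$. By the Cauchy–Schwarz inequality, $|\chi_k(v)|\le\|\chi_k\|_{L^2}\|v\|^k$ for all complex $v$. Hence $\sum_k|\chi_k(v)|<1$ whenever $\|v\|\le ct_0/D$. ∎

For $0<\delta<1$, define
$$K=\frac{m^{5/2}p^4}{\tau^2\delta^2},\qquad\omega_\delta=\begin{cases}K,&\mathbb F=\mathbb C,\\ \kappa^2K^2,&\mathbb F=\mathbb R.\end{cases} \tag{4.2}$$

**Proposition 4.4.** *Under Assumption 4.1, $\mathbb P(\mathcal E\cap\{\omega>C\omega_\delta\})\le\delta$.*

*Proof.* Condition on $(S_0,\mathcal V)$. We may assume that $S_0$ satisfies (2.2), and we take $U$ real if $\mathbb F=\mathbb R$. Put
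$$M_0=Q^*S_0^*S_0Q,\qquad N_0=Q^*S_0^*S_0Q_\perp,\qquad a=[a_1,a_2]=\tau\Gamma[Q,Q_\perp].$$

*Step 1: a polynomial that detects singularity.* Treat $a$ and $\tilde a$ as independent complex variables, and define
$$M=M_0+\tilde a_1^Ta_1,\quad N=N_0+\tilde a_1^Ta_2,\quad\tilde M=\bar M_0+a_1^T\tilde a_1,\quad\tilde N=\bar N_0+a_1^T\tilde a_2,$$
$$\chi=\det\big[(MH+NL)\otimes\tilde M+M\otimes(\tilde M\bar H+\tilde N\bar L)\big].$$
At the actual sketch, $\tilde a=\bar a$ and $N=MG$.

We regard $\chi$ as a polynomial in the $n_0\le4mp$ real standard Gaussian coordinates $x$ of $\Gamma U$. For $\mathbb F=\mathbb C$, the complexified map $x\mapsto(a,\tilde a)$ is $\tau$ times a unitary map. For $\mathbb F=\mathbb R$, we have $a=\tilde a=\tau x$.

The matrix in brackets has entries of degree at most $4$. It differs from its value at $x=0$ by a matrix with range in
$$\operatorname{range}(\tilde a_1^T)\otimes\mathbb C^m+\mathbb C^m\otimes\operatorname{range}(a_1^T),$$
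and hence of rank at most $2mp$. Expansion in minors gives $\deg\chi\le8mp$. Also, $\chi\not\equiv0$. Indeed, the choice $a_2=[I_r;0]$, $a_1^*=[-N_0,0]$, $\tilde a=\bar a$ gives $N=0$ and $M\succ0$, and $H$ is stable.

*Step 2: two likely events.* By Lemma 4.3, with probability at least $1-\delta/2$,
$$\operatorname{dist}(x,\{\chi=0\})\ge c\delta/(mp)^{5/2}. \tag{4.3}$$
Given $a_1$, the $p\times r$ matrix $\Xi_0=a_2-a_1M_0^{-1}N_0$ has independent Gaussian entries of variance $\tau^2$. If $\sigma_{\min}(\Xi_0)\le t$, some column lies within $t\sqrt r$ of the span of the others. Since $r\le p$, this has probability at most $Cp^{3/2}t/\tau$. So, with probability at least $1-\delta/2$,
$$\sigma_{\min}(\Xi_0)\ge c\tau\delta/p^{3/2}. \tag{4.4}$$

*Step 3: a singular pair gives a nearby zero.* Assume $\mathcal E$, (4.3) and (4.4). Then $\|a\|,\|M_0\|,\|M_0^{-1}\|\le C$. Let $\Xi=a_2-a_1G$. The equation $N=MG$ reads
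$$N_0-M_0G+a_1^*\Xi=0. \tag{4.5}$$
It implies $(I+a_1M_0^{-1}a_1^*)\Xi=\Xi_0$. Hence $\Xi^\dagger\Xi=I$ and $\|\Xi^\dagger\|\le Cp^{3/2}/(\tau\delta)$.

Let $(\Delta,\tilde\Delta)$ be a singular pair with ranks at most $2$ and norms at most $\theta\le1$, with $\tilde\Delta=\Delta$ if $\mathbb F=\mathbb R$. Define
$$\tilde a_1'^{\,T}=a_1^*+M_0\Delta\,\Xi^\dagger,\qquad a_1'^{\,T}=a_1^T+\bar M_0\tilde\Delta\,\bar\Xi^\dagger,$$
$$a_2'=\Xi+a_1'(G+\Delta),\qquad\tilde a_2'=\bar\Xi+\tilde a_1'(\bar G+\tilde\Delta).$$
In the real case $a'=\tilde a'$. In both cases, therefore, $(a',\tilde a')$ corresponds to a complex point $x'$, and
$$\|x'-x\|\le C\theta p^{3/2}/(\tau^2\delta).$$

By (4.5) and its conjugate, $N'=M'(G+\Delta)$ and $\tilde N'=\tilde M'(\bar G+\tilde\Delta)$. The matrix defining $\chi(x')$ thus equals
$$(M'\otimes\tilde M')\big[(T+\Delta L)\otimes I+I\otimes(\bar T+\tilde\Delta\bar L)\big],$$
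so $\chi(x')=0$. Comparison with (4.3) gives $\theta\ge c/K$. Lemma 4.2 now excludes $\omega>C\omega_\delta$. ∎

### 4.3. The main theorem

Combining Propositions 3.2, 3.3 and 4.4 gives our main result.

**Theorem 4.5.** *Let $W(A)$ lie in the open left half-plane, let $\mathcal V$ satisfy (2.1), and let $S$ satisfy Assumption 4.1. Define $\omega_\delta$ by (4.2). With probability at least $\mathbb P(\mathcal E)-\delta$, the projected equation has a unique solution and the following statements hold.*

*(i) Let $p=1$, and let $\mathcal V$ be the rational Krylov subspace (3.6), with $E$ and $\kappa_E$ as in section 3.3. With no condition on $T_m$,*
$$\|X-X_m\|\le C\,\omega_\delta^3\,\kappa_E^4\,\frac{\|b\|^2}{\mu}\ \max_{z,w\in E}\left|\frac{q(-\bar z)}{q(z)}\right|\left|\frac{z-w}{\bar z+w}\right|^m. \tag{4.6}$$

*(ii) Let $p$ be arbitrary, and let $A$ have an eigenvector matrix with condition number $\kappa_V$ ($\kappa_V=1$ for normal $A$). With no condition on $T_m$,*
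$$\|X-X_m\|\le C\,m\,\kappa_V^2\log(2\kappa)\,\omega_\delta^3\,\eta/\mu.$$

*(iii) For arbitrary $p$ and $A$, if $T_m$ is stable, then*
$$\|X-X_m\|\le C\,m\,\omega_\delta^2\,\eta/\mu.$$

**Discussions.** If all finite poles lie in the closed right half-plane, then $|q(-\bar z)/q(z)|\le1$ on $E$. The maximum in (4.6) is then at most $\rho_E^m$, where
$$\rho_E=\max_{z,w\in E}\frac{|z-w|}{|\bar z+w|}<1.$$
For the sketches of section 4.1, the prefactor is polynomial in $m$, $\kappa_E$ and $1/\delta$. For these poles, the geometric convergence in [15, Theorem 4.3] therefore holds without the hypothesis $W(T_m)\subset E$. The bound depends on neither $n$ nor the basis $V_m$.

Parts (ii) and (iii) cover block and tangential subspaces. Any residual bound for any method on $\mathcal V$, such as those of [1], bounds $\eta$ and so transfers to the sketched method. For example, take a block subspace with poles in the open right half-plane, and let $g(z)=\prod_j(z+\bar\xi_j)/(z-\xi_j)$. The ADI iterate has the form $QY_*Q^*$ and has residual $g(A)BB^*g(A)^*$. The inequality $\|g(A)\|\le(1+\sqrt2)\max_{W(A)}|g|$ of [3] gives
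$$\eta\le(1+\sqrt2)^2\,\|B\|^2\max_{W(A)}|g|^2. \tag{4.7}$$

The algorithm of [15] ends with a Cholesky factorization of $Y$. If the unique solution $Y$ is positive definite, testing (2.3) with left eigenvectors shows that $T$ is stable. So (iii) applies whenever that factorization succeeds.

The hypothesis $W(T_m)\subset E$ implies that $T$ is stable and that
$$\omega\le1+\gamma\alpha\operatorname{cond}(V_m)/\operatorname{dist}(E,i\mathbb R).$$
Under that hypothesis, (3.3) gives optimality up to polynomial factors for every $p$, without Gaussian rows.

The embedding property alone gives no bound at all. Take $m=1$, $b=e_1$ and
$$A=\begin{bmatrix}-1&t\\t&-2t^2\end{bmatrix},\qquad S=\begin{bmatrix}1&1/t\\0&1\end{bmatrix}.$$
Then $A$ is negative definite and $\epsilon\to0$ as $t\to\infty$, but $T=0$.

## 5. Sharpness

We show that the rate in (4.6) cannot be improved, and that it has no analogue for $p=2$. Both examples use one identity. Let $r=1$, and let $\lambda$ be a zero of $f(z)=1-L(z-H)^{-1}G$ in the right half-plane. Then $u^*=L(\lambda-H)^{-1}$ satisfies $u^*T=\lambda u^*$. If (2.3) is uniquely solvable, multiplying it by $u$ gives
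$$Yu=(\lambda^\sharp-T)^{-1}\hat B\hat B^*u. \tag{5.1}$$
We place $\lambda^\sharp$ near the eigenvalue of a Jordan block.

### 5.1. The exact worst-case rate for $p=1$

Fix a compact convex set $E$ with nonempty interior in the open left half-plane. Let $l$ fixed poles outside $E$ be repeated cyclically, and let $q_0$ be the polynomial of one cycle. Then (1.2) is $\mathcal O(\rho_*^m)$, where
$$\rho_*=\max_{z,w\in E}\rho(z,w),\qquad\rho(z,w)=\left|\frac{z-w}{z^\sharp-w}\right|\left|\frac{q_0(z^\sharp)}{q_0(z)}\right|^{1/l}.$$

**Theorem 5.1.** *Let $0<\rho<\rho_*$. There are $\epsilon<1$, $d>0$ and, for every large $m$, data $A,b,S_0$ with $W(A)\subset E$ and $\operatorname{dist}(W(A),\partial E)\ge d$, with the following property. Under Assumption 4.1 with $\mathbb F=\mathbb C$ and $\tau=1/m$, with probability tending to $1$, the event $\mathcal E$ holds and*
$$\|X-X_m\|\ge\rho^m\|b\|^2.$$
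*At the same time, $(\eta/\|b\|^2)^{1/m}\to0$.*

*Proof.* Implied constants in this proof may depend on everything except $m$. We call a quantity negligible if its $m$th root tends to $0$.

*Construction.* Choose interior points $z_0,w_0$ of $E$ with $\rho(z_0,w_0)>\rho$. Choose a $2\times2$ matrix $A_0=(a_{ij})$ with $W(A_0)\subset\operatorname{int}E$, $a_{21}>0$ and $a_{11}\ne z_0$. Fix a small $t\in(0,|z_0-w_0|/4)$, and put
$$k=\lceil m/\sqrt{\log m}\,\rceil,\qquad\zeta=m^{-1/2},\qquad t_k=t^{2-m}(\zeta/2)^k(|z_0-w_0|-2\zeta)^{m-k-1}.$$
Then $k=o(m)$, while $\zeta^k$ and $t_k$ are negligible. With $t_j=t$ for $j\ne k$, let
$$A=\operatorname{diag}(z_0I_k,\ w_0I_{m-k-1},\ A_0)+\sum_{j=1}^{m-1}t_je_{j+1}e_j^T,\qquad b=q(A)e_1.$$
For small $t$, $W(A)$ stays in a fixed compact subset of $\operatorname{int}E$.

We may take $Q=[e_1,\dots,e_m]$. Then $H$ is lower bidiagonal, $L=a_{21}e_m^T$, and $\hat B=q(H)e_1=q(T)e_1$. Also,
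$$\ell_j(z):=L(z-H)^{-1}e_j=a_{21}\prod_{i=j}^{m-1}t_i\Big/\prod_{i=j}^m(z-H_{ii}).$$
On the annulus $\zeta/2\le|z-z_0|\le2\zeta$, the choice of $t_k$ gives $e^{-o(m)}\le|\ell_1(z)|\le\mathcal O(1)$. There the moduli $|\ell_j|$ at least halve at each step from $j=1$ up to $k$, and from $j=m$ down to $k+1$. Thus $\|L(z-H)^{-1}\|=\mathcal O(1)$ on the annulus. The same bound holds in the right half-plane.

*The sketch.* Let $S_0$ be a multiple of $I+g\,e_me_{m+1}^T$, where $g=(z_0^\sharp+\zeta-a_{11})/a_{21}$. Its condition number is bounded, so a suitable multiple has distortion bounded away from $1$. With probability tending to $1$, $\|\tau\Gamma\|^2=\mathcal O(1/m)$. Then $\mathcal E$ holds for a fixed $\epsilon<1$, and $G=ge_m+\mathcal O(1/m)$. By Proposition 4.4, (2.3) is almost surely uniquely solvable on $\mathcal E$.

On the annulus and in the right half-plane,
$$f(z)=\frac{z-z_0^\sharp-\zeta}{z-a_{11}}+\mathcal O(1/m).$$
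By Rouché's theorem, $f$ has a zero $\lambda=z_0^\sharp+\zeta+\mathcal O(1/m)$. From now on let $z=\lambda^\sharp$. This point lies in the annulus, and $1/f(z)=\mathcal O(1)$.

*The size of $Y$.* Put $\theta=|z_0-w_0|/|z_0^\sharp-w_0|$. Comparing $\ell_1(\lambda)$ with $\ell_1(z)$ gives
$$|u^*\hat B|=|q(\lambda)\ell_1(\lambda)|=e^{o(m)}\,|q(z_0^\sharp)|\,\zeta^k\theta^m.$$
Next,
$$(z-T)^{-1}e_1=(z-H)^{-1}\big(e_1+G\,\ell_1(z)/f(z)\big).$$
The first $k$ entries of $G$ are $\mathcal O(1/m)$. So the $k$th entry of this vector is $t^{k-1}(z-z_0)^{-k}(1+o(1))$, which has modulus $e^{o(m)}\zeta^{-k}$.

The vector $(z-T)^{-1}\hat B$ differs from $q(z)(z-T)^{-1}e_1$ by a polynomial in $T$ applied to $e_1$. This difference has norm at most $e^{\mathcal O(m)}$, which is negligible relative to $|q(z)|\zeta^{-k}$. Now (5.1) yields
$$\|Yu\|\ge e^{-o(m)}\,|q(z_0)q(z_0^\sharp)|\,\theta^m.$$

*Comparison with $X$.* Setting $t_k=0$ changes $A$, $b$ and $X$ by negligible amounts. After this change, $b$ and $X$ are supported on the first $k$ coordinates. Hence $\eta$ is negligible. The first $k$ entries of $u$ contain the factor $t_k$, so $\|XQu\|$ is negligible too. We also obtain, for large $m$,
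$$|q(z_0)|\le\|b\|\le2|q(z_0)|(1+C_1t)^m,\qquad C_1=\max_j|z_0-\xi_j|^{-1}.$$
Since $\|u\|=\mathcal O(1)$,
$$\frac{\|X-X_m\|}{\|b\|^2}\ge\frac{\|Yu\|-\|XQu\|}{\|u\|\,\|b\|^2}\ge e^{-o(m)}\left(\frac{\rho(z_0,w_0)}{(1+C_1t)^2}\right)^m.$$
A sufficiently small $t$ proves the theorem. ∎

As an illustration, let $E$ be the disk with diameter $[-\beta,-1]$, and use the single pole $\sqrt\beta$. Put $\vartheta=(\sqrt\beta-1)/(\sqrt\beta+1)$. By (3.3) and (4.7), the standard RKSM has convergence factor at most $\vartheta^2$. For the sketched method, the exact worst-case factor is
$$\rho_*=\frac{\beta-1}{\beta+1}\,\vartheta,$$
attained at $z=-1$ and $w=-\beta$. For large $\beta$, sketching thus nearly halves the worst-case exponent.

A small distortion is enough for this loss. Take $A_0$ real symmetric with eigenvalues $-2$ and $-\beta/2$, and with $a_{11}=-3$. Then $a_{21}^2=\beta/2-3$, so $\epsilon=\mathcal O(\beta^{-1/2})$.

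A single pole in the left half-plane close to $E$ gives $\rho_*>1$. Such poles are allowed in [15, Theorem 4.3], and for them the conclusion of that theorem fails once its hypothesis on $T_m$ is dropped.

### 5.2. Exponentially large errors for $p=2$

Theorem 5.1 uses a specially chosen $S_0$. The next example uses a plain Gaussian sketch, with the dimension $s=10m$ adopted in [15].

**Theorem 5.2.** *Fix any sequence of poles in $[2,\infty)$. For $m=2k$ there are real problems with $p=2$, $\mu\ge1/2$, $\|A\|=\mathcal O(\sqrt m)$ and $\|B\|\le\sqrt3$, with the following properties on the block rational Krylov subspace of dimension $m$.*

*(a) The standard RKSM has error $\mathcal O(\sqrt m\,2^{-m/2})$.*

*(b) For every $M>1$ there is $p_M>0$ such that, for all large $m$, a real Gaussian sketch with $s=10m$ gives $\|X-X_m\|\ge M^m$ with probability at least $p_M$.*

*Proof.* Let $N_k$ be the $k\times k$ lower shift and $h=\sqrt{s-m+1}$. Put
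$$J=-I+\tfrac12N_k,\qquad H_2=-3I+\tfrac12N_k,\qquad A_2=\begin{bmatrix}H_2&-he_k\\he_k^T&-3\end{bmatrix}.$$
Let $q$ have the first $k-1$ poles as zeros, and scale it so that $\|q(H_2)e_1\|=1$. Define
$$A=\operatorname{diag}(J,A_2),\qquad B=\begin{bmatrix}e_1&e_1\\0&q(A_2)e_1\end{bmatrix}.$$
One may append a block $-I$ to $A$ and zero rows to $B$ to make $n\gg s$.

We have $Q=[e_1,\dots,e_m]$, $H=\operatorname{diag}(J,H_2)$, $L=he_m^T$ and $\|X\|\le3$. Moreover,
$$L(z-H)^{-1}\hat B=[0,\psi(z)],\qquad\psi(z)=h\,2^{1-k}q(z)/(z+3)^k.$$
The scaling divides $\prod(z-\xi_j)$ by a number between $\prod(\xi_j+3)$ and $\prod(\xi_j+4)$. This gives three estimates:

- $|q(z)|\le|z+3|^{k-1}$ for $\operatorname{Re}z\ge0$;
- $|q(z)|\le1$ for $|z|\le3$;
- $|q(z)|\ge7^{-k}$ for $|z-1|\le1/10$.

For the standard RKSM, (3.1) on the imaginary axis and the first estimate give $\|LY\|=\mathcal O(h2^{-k})$. The residual norm is at most $2\|LY\|$, which proves (a).

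For the Gaussian sketch, $hG$ has the multivariate Student distribution with $h^2$ degrees of freedom [16, proof of Proposition 2.1]. That is, it is a standard Gaussian vector divided by an independent scalar, and this scalar tends to $1$ in probability. In particular, $G$ has a density. The determinant of the projected equation is a polynomial in $G$ that is nonzero at $G=0$, so the equation is almost surely uniquely solvable.

Fix $\zeta\in(0,1/10]$. For large $m$, the event
$$|hG_m-4|\le\zeta/8,\qquad\sum_{j=1}^{k-1}2^{-j}|hG_{m-j}|\le\zeta/8,\qquad\|G\|\le1$$
has probability at least a positive constant depending only on $\zeta$. Indeed, the infinite series with independent Gaussian entries is arbitrarily small with positive probability, and $\|G\|^2\to1/9$ in probability. On this event,
$$\left|f(z)-\frac{z-1}{z+3}\right|\le\frac{\zeta}{4|z+3|}\qquad(|z+3|\ge1).$$
By Rouché's theorem, $f$ has a zero $\lambda$ with $|\lambda-1|\le\zeta$. We have $|\psi(\lambda)|\ge60^{-k}$ and $\|u\|\le h$.

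Put $z=\lambda^\sharp$. Then $|z+1|\le\zeta$, $|f(z)|\ge1/2$ and $\psi(z)=o(1)$. Also $z\ne-1$, because $-1\in\Lambda(T)$ and the equation is uniquely solvable. By (5.1),
$$Yu=\overline{\psi(\lambda)}\,(z-H)^{-1}\big(\hat Be_2+G\,\psi(z)/f(z)\big).$$
The $k$th entry of this vector is $\overline{\psi(\lambda)}\,2^{1-k}(z+1)^{-k}(1+o(1))$. Hence $\|Y\|\ge(120\zeta)^{-k}/h$ for large $m$. Any $\zeta<1/(120M^2)$ proves (b). ∎

## 6. Conclusion

We have shown that $p$ Gaussian rows in the sketch replace the numerical range hypothesis in the convergence theory of the sketched RKSM. For one right-hand side, the error obeys the explicit bound (4.6), and its rate is exact in the worst case for cyclic poles. For normal matrices, and whenever the compressed matrix is stable, block and tangential methods keep the rate of the minimal residual on the same subspace. For nonnormal block problems, a check such as the stability of $T_m$ cannot be omitted.

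We have not optimized the polynomial prefactors. The analysis also requires the Gaussian rows to be independent of the subspace, so it does not cover a purely sparse sign sketch.
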